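# Exact Screening for the Structural Graphical Lasso with Absolute Convex Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening speeds up sparse inverse covariance estimation by predicting zero blocks of the estimate before the optimization begins. For the tree-guided graphical lasso, Yang et al. (KDD 2015) derived a sufficient condition for a block diagonal solution from the proximal operator of the penalty, and left open a necessary and sufficient one. We study this question for every finite convex penalty that depends only on the absolute values of the off-diagonal entries.

For a fixed partition of the $p$ features, we prove that three properties, each required for all positive definite inputs and all penalty levels, are equivalent: the proximal test never accepts wrongly; it never rejects wrongly; some test that ignores the sample variances is exact. We characterize these properties through the subgradients of the penalty, and show that a single rule, which is always safe, is exact whenever they hold. For tree penalties this rule takes $O(p^2)$ operations, and a combinatorial criterion describes the partitions on which it is exact. For the remaining partitions we give an exact condition that requires a solve on the diagonal blocks. Finally, we prove that an exact test for arbitrary partitions is at least as hard as triangle detection, already for trees of depth two.

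**Keywords:** Graphical lasso, exact screening, proximal operator, tree-structured penalty, overlapping groups

## 1. INTRODUCTION

A Gaussian graphical model describes the interactions in a system by the nonzero entries of a precision matrix. The graphical lasso [2] estimates this matrix with an $\ell_1$ penalty. When the variables are organized in advance, as voxels are organized into nested brain regions, a penalty on groups of entries is more natural.

Computation limits the size of these models, since standard solvers factorize a $p\times p$ matrix at every iteration. For the $\ell_1$ penalty, Witten et al. [17] and Mazumder and Hastie [8] showed that thresholding the sample covariance reveals the connected components of the solution exactly. Yang et al. [19] viewed thresholding as a proximal operator and obtained a screening rule for the tree-guided graphical lasso (TGL). Their condition is only sufficient, and it uses one layer of the tree at a time. They proposed a necessary and sufficient condition as future work.

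The difficulty comes from groups that contain entries both inside and between blocks. Such a group helps to keep two blocks apart only if its entries inside the blocks vanish too, and this depends on the unknown solution. We determine when this dependence can be removed.

Our contributions are the following:

- For every finite convex penalty that depends only on the absolute off-diagonal entries, and every partition, we give a necessary and sufficient condition for the proximal test to be exact. When the condition fails, the test makes errors in both directions, and no test that ignores the diagonal of the sample covariance is exact (Theorem 1).
- For tree penalties we reduce this condition to a statement about triples of features. On the partitions satisfying it, an $O(p^2)$ rule is necessary and sufficient for a block diagonal solution. On the others we give an exact condition involving a restricted solve (Theorem 2).
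- The $O(p^2)$ rule accepts every partition accepted by Theorem 1 of [19]. There are instances where that theorem finds one block of size $p$ and the rule finds the true blocks, of size at most two (Section 3.1).
- We reduce triangle detection on $n$ vertices to exact screening of a depth-two TGL with $3n+1$ features (Theorem 3).

**Notation:** Matrices are real and symmetric unless stated otherwise, and $\langle X,Y\rangle=\mathrm{tr}(XY)$. A *pair* $ab$ is an unordered pair of distinct features. For a set $g$ of pairs, $X_g$ agrees with $X$ on $g$ and is zero elsewhere, and $\|X_g\|^2=\sum_{ab\in g}X_{ab}^2$.

For a partition $P$ of the features, $\mathrm{cr}(P)$ is the set of pairs joining different blocks, and the other pairs are *internal*. The space of matrices vanishing on $\mathrm{cr}(P)$ is $V_P$, and $X^P=X-X_{\mathrm{cr}(P)}$. We write $P\le Q$ if $P$ refines $Q$. The partition into connected components of the support graph of $X$ is $\mathrm{comp}(X)$. Thus $X\in V_P$ if and only if $\mathrm{comp}(X)\le P$, and $\mathrm{comp}(X^{-1})=\mathrm{comp}(X)$.

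**Organization:** Section 2 presents the rule and the characterization. Section 3 examines its reach and its limits on constructed instances. Section 4 reviews related work, and Section 5 concludes.

## 2. STRUCTURAL GRAPHICAL LASSO

Throughout, the penalty $\phi$ is finite, convex and *absolute*: $\phi(X)=\phi(Y)$ whenever $|X_{ab}|=|Y_{ab}|$ for all pairs $ab$. In particular $\phi\ge\phi(0)$. For a sample covariance $S$ and $\lambda>0$, the estimate and the proximal point are

$$\widehat\Theta(S,\lambda)=\arg\min_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\lambda\phi(\Theta),\tag{1}$$

$$U(S,\lambda)=\arg\min_X\ \tfrac12\|X+S\|_F^2+\lambda\phi(X).\tag{2}$$

The minimum in (1) is attained if $S\succ0$. For singular $S$ we assume attainment, as in [19]. Both minimizers are unique, and they are characterized by

$$(\widehat\Theta^{-1}-S)/\lambda\in\partial\phi(\widehat\Theta),\qquad -(S+U)/\lambda\in\partial\phi(U).\tag{3}$$

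The *proximal test* for $P$ predicts $\widehat\Theta\in V_P$ exactly when $U\in V_P$. If $\phi$ is positively homogeneous, rescaling $S$ reduces every $\lambda$ to $\lambda=1$.

Section 2.1 describes group and tree penalties. Section 2.2 constructs a safe rule, and Section 2.3 determines when it is exact. Section 2.4 treats special cases.

### 2.1 Tree-Guided Graphical Lasso Formulation

A *group penalty* has the form $\phi(X)=2\sum_g w_g\|X_g\|$, where the groups $g$ are nonempty sets of pairs and $w_g>0$. For these penalties we take $\lambda=1$. The subgradients at $X$ are the sums

$$Z=\sum_g Z^g,\quad Z^g\text{ supported on }g,\quad \|Z^g\|\le w_g,\quad Z^g=w_g\frac{X_g}{\|X_g\|}\ \text{ if }X_g\ne0.\tag{4}$$

**DEFINITION 1.** *A tree penalty is a group penalty in which any two groups are disjoint or nested.*

The TGL penalty of [19] is an example. It is built from an index tree whose nodes $G^j_1,G^j_2,\dots$ at depth $j$ partition the features and refine the nodes at depth $j-1$. Its groups are the nonempty sets
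$$G^j_i\times G^j_{i'}=\{ab:a\in G^j_i,\ b\in G^j_{i'}\}.$$
In the notation of [19], their weights are $w^j_{ii'}$ for $i\ne i'$ and $w^j_{ii}/\sqrt2$ for $i=i'$.

We merge identical groups by adding their weights. We also add, with weight zero, every missing single pair and, if missing, the set of all pairs. Ordered by inclusion, the groups then form a tree with fewer than $p^2$ nodes, whose leaves are the single pairs. Define the *residuals* of a matrix $M$ from the leaves upward:

$$r_{\{ab\}}(M)=(|M_{ab}|-w_{\{ab\}})_+,\qquad r_g(M)=\Big(\big(\textstyle\sum_{h\text{ child of }g}r_h(M)^2\big)^{1/2}-w_g\Big)_+.$$

Let $B_g$ be the set of sums $\sum_{h\subseteq g}Z^h$ with $Z^h$ supported on $h$ and $\|Z^h\|\le w_h$. Then

$$r_g(M)=\mathrm{dist}(M_g,B_g).\tag{5}$$

This follows by induction. Squared distances add over the disjoint children, and adding a ball of radius $w$ to a convex set changes a distance $t$ into $(t-w)_+$.

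The recursion is known [5, 7, 16]. The matrix $U$ is obtained from $-S$ by multiplying each current block $X_g$ by $(1-w_g/\|X_g\|)_+$, children before parents, with zero blocks left at zero [5, 7]. The norm of the block just after its own step is $r_g(S)$.

### 2.2 Algorithm

We first define the rule for a general $\phi$. Let $K_P$ be the set of matrices $Z$ supported on $\mathrm{cr}(P)$ such that

$$\phi(X+E)\ge\phi(X)+\langle Z,E\rangle\quad\text{for all }X\in V_P\text{ and all }E\text{ supported on }\mathrm{cr}(P).$$

The subgradient inequality gives the following observation.

$(*)$ *If every $X\in V_P$ has a subgradient that agrees with $Z$ on $\mathrm{cr}(P)$, then $Z_{\mathrm{cr}(P)}\in K_P$.*

**DEFINITION 2.** *A partition $P$ is certified for $(S,\lambda)$ if $-S_{\mathrm{cr}(P)}/\lambda\in K_P$.*

The proof below that certified partitions are safe uses the projection idea of Vu [13].

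**PROPOSITION 1.** *There is a finest certified partition $\bar P=\bar P(S,\lambda)$. It does not depend on the diagonal of $S$, and both $\widehat\Theta$ and $U$ lie in $V_{\bar P}$. If $\phi$ is positively homogeneous, then $P$ is certified if and only if $\widehat\Theta(S',\lambda)\in V_P$ for every $S'\succ0$ that agrees with $S$ on $\mathrm{cr}(P)$.*

PROOF. Put $\psi(X)=\langle S,X\rangle+\lambda\phi(X)$. Then $P$ is certified if and only if $\psi(X^P)\le\psi(X)$ for all $X$. The one-block partition is certified. If $P$ and $Q$ are certified, so is their coarsest common refinement, whose projection is $X\mapsto(X^P)^Q$. Hence $\bar P$ exists. Definition 2 does not involve the diagonal of $S$.

The map $X\mapsto X^P$ does not increase $\|X\|_F$. By Fischer's inequality it does not increase $-\log\det X$ for $X\succ0$. For certified $P$ it therefore does not increase the objectives in (1) and (2), and uniqueness gives $\widehat\Theta,U\in V_P$. This also proves the "only if" part of the last claim.

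For the converse, take $X\in V_P$ and $Z\in\partial\phi(X)$. Choose $t$ with $X+tI\succ0$, and put $A=\varepsilon(X+tI)$, so that $\partial\phi(A)=\partial\phi(X)$. For small $\varepsilon>0$,
$$S'=A^{-1}-\lambda Z^P+S_{\mathrm{cr}(P)}\succ0.$$
Since $-A^{-1}+S'+\lambda Z$ is orthogonal to $V_P$, the matrix $A$ minimizes (1) with input $S'$ over $V_P$. The hypothesis gives $A=\widehat\Theta(S',\lambda)$. By (3), $X$ has a subgradient equal to $-S/\lambda$ on $\mathrm{cr}(P)$. Now apply $(*)$. □

For a group penalty,

$$K_P=\Big\{\textstyle\sum_{g\subseteq\mathrm{cr}(P)}Z^g:\ Z^g\text{ supported on }g,\ \|Z^g\|\le w_g\Big\}.\tag{6}$$

Indeed, the support function of the right side is $2\sum_{g\subseteq\mathrm{cr}(P)}w_g\|E_g\|$. This is a lower bound on $\phi(X+E)-\phi(X)$ for every $X\in V_P$. It equals the directional derivative $\phi'(X;E)$ when all internal entries of $X$ are nonzero. These two facts give the two inclusions.

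For a tree penalty, (5) and (6) show that

$$P\text{ is certified}\iff r_g(S)=0\text{ for every maximal group }g\text{ contained in }\mathrm{cr}(P).\tag{7}$$

Under the hypothesis of Theorem 1 of [19], $\mathrm{cr}(P)$ is a disjoint union of groups of one depth, all with zero residual. Such a $P$ is certified by (5) and (6). Algorithm 1 finds the finest partition satisfying (7).

**Algorithm 1: Screening for a tree penalty**

```
Input: S, the tree of groups, the weights
Compute all residuals r_g(S).
P := the partition into singletons; mark the root if its residual is positive.
while one of the following rules changes P or the marks do
    (R1) Mark a child h of a marked group if r_h(S) > 0.
    (R2) If the leaf {ab} is marked, merge the blocks of a and b.
    (R3) If ab is internal to P, mark every group containing ab.
end
return P
```

**PROPOSITION 2.** *For a tree penalty, Algorithm 1 returns $\bar P$ in $O(p^2)$ operations, counting a square root as one operation.*

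PROOF. Suppose the output violates (7) at $g$. Either $g$ is the root, or its parent contains an internal pair and is marked. In both cases $g$ is marked. A non-leaf group with positive residual has a child with positive residual, so (R1) marks a leaf inside $g$. By (R2) this pair is internal, a contradiction. The output is therefore certified.

Now let $Q$ be any certified partition. We claim that, throughout the run, $P\le Q$ and every marked group contains a pair internal to $Q$. This holds initially by (7), and (R2) and (R3) clearly preserve it. If (R1) marked a group $h\subseteq\mathrm{cr}(Q)$, then $h$ would be a maximal group in $\mathrm{cr}(Q)$ with positive residual, contrary to (7). So the output refines $Q$.

The residuals cost $O(p^2)$. Keep newly marked groups in a queue, so that each is processed once and has its children scanned once. Merging blocks $C$ and $C'$ and listing the new internal pairs costs $O(|C||C'|)$, which sums to $O(p^2)$. Ancestors of marked groups are marked, so (R3) climbs only until it meets a marked group. □

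### 2.3 Screening

The rule "accept $P$ if $\bar P\le P$" is always safe. Our main result says that it is exact whenever any test that ignores the variances is exact. It also says that one-sided validity of the proximal test already forces exactness.

**THEOREM 1.** *Let $\phi$ be finite, convex and absolute, and let $P$ be a partition. The following statements are equivalent.*

*(a) For all $\lambda>0$ and all $S$ for which (1) has a solution,*
$$\widehat\Theta\in V_P\iff \bar P\le P\iff U\in V_P.$$

*(b) For all $\lambda>0$ and $S\succ0$, $U\in V_P$ implies $\widehat\Theta\in V_P$.*

*(c) For all $\lambda>0$ and $S\succ0$, $\widehat\Theta\in V_P$ implies $U\in V_P$.*

*(d) For $S\succ0$, whether $\widehat\Theta\in V_P$ depends only on $\lambda$ and the off-diagonal entries of $S$.*

*(e) For every $X\in V_P$ and $Z\in\partial\phi(X)$, there is a partition $R$ with $\mathrm{comp}(X)\le R\le P$ and $Z_{\mathrm{cr}(R)}\in K_R$.*

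We call $P$ *screenable* for $\phi$ if these statements hold.

PROOF. Statement (a) implies (b) and (c) directly, and (d) by Proposition 1.

Assume (e). Suppose $\widehat\Theta\in V_P$, and apply (e) to $\widehat\Theta$ and its subgradient in (3). Since $\widehat\Theta^{-1}\in V_R$, that subgradient equals $-S/\lambda$ on $\mathrm{cr}(R)$. So $R$ is certified and $\bar P\le R\le P$. The same argument applies to $U$. Together with Proposition 1, this gives (a).

It remains to derive (e) from any one of (b), (c) and (d). Fix $X\in V_P$ and $Z\in\partial\phi(X)$. For a partition $R$, define

$$\Omega_R=\{Y\in V_R:\ \text{some element of }\partial\phi(Y)\text{ agrees with }Z\text{ on }\mathrm{cr}(R)\}.$$

This set is closed, because $\partial\phi$ is locally bounded and has a closed graph. Since $\phi$ is absolute, $\Omega_R$ is invariant under changes of the diagonal and under sign changes of single internal pairs. In particular $-\Omega_R=\Omega_R$.

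Consider the partitions $R$ with $\mathrm{comp}(X)\le R\le P$ for which $\Omega_R$ contains a matrix $Y$ with $\mathrm{comp}(Y)=R$. One of them is $\mathrm{comp}(X)$. Fix a maximal one, $R$, and write $\Omega=\Omega_R$. By $(*)$, it suffices to prove $\Omega=V_R$.

*Step 1: passing to the limit $\lambda\to0$.* Let $M\succ0$ have $\mathrm{comp}(M)=R$. Let $Z'$ agree with $Z$ on $\mathrm{cr}(R)$, and put $S_\lambda=M-\lambda Z'$. We claim:

- (L1) If $\widehat\Theta(S_\lambda,\lambda)\in V_P$ for all small $\lambda$, then $M^{-1}\in\Omega$.
- (L2) If $U(S_\lambda,\lambda)\in V_P$ for all small $\lambda$, then $-M\in\Omega$.

Write $Y_\lambda$ for the minimizer in question. In case (L1), comparison with $M^{-1}$ gives
$$-\log\det Y_\lambda+\langle S_\lambda,Y_\lambda\rangle\le\log\det M+\langle S_\lambda,M^{-1}\rangle+\lambda\big(\phi(M^{-1})-\phi(0)\big).$$
For small $\lambda$ we have $S_\lambda\succeq M/2$, so the $Y_\lambda$ stay in a compact set of positive definite matrices. Every limit point minimizes $-\log\det Y+\langle M,Y\rangle$, and hence $Y_\lambda\to M^{-1}$. In case (L2), comparison with $-S_\lambda$ gives $\frac12\|Y_\lambda+S_\lambda\|_F^2\le\lambda(\phi(S_\lambda)-\phi(0))$, and hence $Y_\lambda\to-M$.

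In both cases the limit has components $R$, and its nonzero entries are nonzero in $Y_\lambda$ for small $\lambda$. So $R_\lambda=\mathrm{comp}(Y_\lambda)$ satisfies $R\le R_\lambda\le P$. By (3), $\partial\phi(Y_\lambda)$ contains
$$Z'+(Y_\lambda^{-1}-M)/\lambda\ \ \text{ in case (L1)},\qquad Z'-(M+Y_\lambda)/\lambda\ \ \text{ in case (L2)}.$$
The second term vanishes on $\mathrm{cr}(R_\lambda)\subseteq\mathrm{cr}(R)$, so $Y_\lambda\in\Omega_{R_\lambda}$. Maximality forces $R_\lambda=R$. Since $\Omega$ is closed, the claims follow.

*Step 2: a further invariance of $\Omega$.* Let $A\in\Omega$ be positive definite with $\mathrm{comp}(A)=R$. We show that

$$(A^{-1}+H)^{-1}\in\Omega\quad\text{for every diagonal }H\text{ with }A^{-1}+H\succ0.\tag{8}$$

Choose $Z'\in\partial\phi(A)$ and $Z''\in\partial\phi(-A)$, both agreeing with $Z$ on $\mathrm{cr}(R)$. By (3),
$$\widehat\Theta(A^{-1}-\lambda Z',\lambda)=A\in V_P,\qquad U(A-\lambda Z'',\lambda)=-A\in V_P.$$
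All inputs used in this step are positive definite for small $\lambda$.

Under (d), the first identity gives $\widehat\Theta(A^{-1}+H-\lambda Z',\lambda)\in V_P$, and (L1) yields (8).

Under (c), the first identity gives $U(A^{-1}-\lambda Z',\lambda)\in V_P$. Then (L2) yields $-A^{-1}\in\Omega$, so $A^{-1}\in\Omega$. Under (b), the second identity gives $\widehat\Theta(A-\lambda Z'',\lambda)\in V_P$, and (L1) yields $A^{-1}\in\Omega$. In these two cases $A^{-1}+H$ is again a positive definite element of $\Omega$ with components $R$. Applying the same argument to it gives (8).

*Step 3: two elementary moves.* Let $Y\in\Omega$ have components $R$. Fix a feature $k$ and numbers $d>0$ and $\sigma>-1/d$. Change the diagonal of $Y$ to obtain $A\succ0$ with $A_{kk}=d$, taking the other diagonal entries large. Let $v=Ae_k$, where $e_k$ is the $k$th unit vector. Since $1+\sigma d>0$, the matrix $A+\sigma vv^T$ is positive definite. The Sherman–Morrison formula gives
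$$(A+\sigma vv^T)^{-1}=A^{-1}-\frac{\sigma}{1+\sigma d}\,e_ke_k^T.$$
So $A+\sigma vv^T\in\Omega$ by (8). Its entry on a pair $ik$ is $(1+\sigma d)Y_{ik}$. Its entry on a pair $ij$ avoiding $k$ is $Y_{ij}+\sigma Y_{ik}Y_{jk}$.

Reset the diagonal to zero and take two limits. In the first, $d\to\infty$ with $\sigma=(t-1)/d$ for a fixed $t>0$. In the second, $d\to0$ with any fixed real $\sigma$. As $\Omega$ is closed, the following moves keep $Y$ in $\Omega$:

- (M1) Multiply all entries on pairs containing $k$ by $t>0$.
- (M2) Add $\sigma Y_{ik}Y_{jk}$ to $Y_{ij}$, simultaneously for all pairs $ij$ avoiding $k$.

Both moves preserve the components. For (M2), the entries at $k$ are unchanged, and only entries joining two neighbors of $k$ are altered.

*Step 4: reaching all of $V_R$.* Suppose $i,j,k$ are distinct and $Y_{ik}Y_{jk}\ne0$. Apply (M2) with $\sigma$, change the sign on the pair $ij$, and apply (M2) with $-\sigma$. Every other off-diagonal entry returns to its initial value, while $Y_{ij}$ becomes
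$$-Y_{ij}-2\sigma Y_{ik}Y_{jk}.$$
Thus the entry joining two features with a common neighbor can be set to any value, without changing another entry.

A connected graph that is not complete has two nonadjacent vertices with a common neighbor. We can therefore make all internal entries nonzero, one at a time. In blocks of size at least three, we can then give each internal entry any nonzero value. In blocks of size two, (M1) and a sign change do the same. Hence $\Omega$ contains every matrix of $V_R$ whose internal entries are all nonzero. These matrices are dense in $V_R$, so $\Omega=V_R$. □

For tree penalties, condition (e) becomes combinatorial. A group $g$ *straddles* $P$ if it contains both an internal pair and a pair of $\mathrm{cr}(P)$. It is *bypassed* in $P$ if some block contains distinct features $a,b,c$ with $ab\in g$ and $ac,bc\notin g$.

**THEOREM 2.** *Let $\phi$ be a tree penalty and $P$ a partition.*

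*(i) $P$ is screenable if and only if no group both straddles $P$ and is bypassed in $P$. In that case, $\widehat\Theta\in V_P$ if and only if the output of Algorithm 1 refines $P$.*

*(ii) For arbitrary $P$, let $\widetilde\Theta$ minimize (1) over $V_P$. Among the maximal groups on which $\widetilde\Theta$ vanishes, consider those that meet $\mathrm{cr}(P)$. Then $\widehat\Theta\in V_P$ if and only if $r_g(\widetilde\Theta^{-1}-S)=0$ for each such group $g$.*

PROOF. Call a maximal group on which $X$ vanishes a *null group* of $X$. The null groups partition the zero pairs of $X$. A group strictly containing a null group $g$ has a nonzero entry, so its term in (4) vanishes on $g$. By (4) and (5), $Z\in\partial\phi(X)$ if and only if three conditions hold:

- $Z$ has zero diagonal;
- $Z_{ab}=\sum_{g\ni ab}w_gX_{ab}/\|X_g\|$ whenever $X_{ab}\ne0$;
- $Z_g\in B_g$, equivalently $r_g(Z)=0$, for every null group $g$ of $X$.

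(i) Suppose no group both straddles and is bypassed. Take $X\in V_P$ and $Z\in\partial\phi(X)$. Let $N$ be the union of the null groups of $X$ that meet $\mathrm{cr}(P)$, so that $N\supseteq\mathrm{cr}(P)$.

Suppose $ac,bc\notin N$ but $ab\in N$. Then $a,b,c$ lie in one block of $P$, and the null group containing $ab$ both straddles $P$ and is bypassed. This is excluded. So "$a=b$ or $ab\notin N$" is an equivalence relation, and $N=\mathrm{cr}(R)$ for a partition $R$ with $\mathrm{comp}(X)\le R\le P$. Since $Z_g\in B_g$ for each null group in $N$, (6) gives $Z_N\in K_R$. This is (e).

Conversely, let $g$ be bypassed through $a,b,c$ and contain a pair $f\in\mathrm{cr}(P)$. It is neither a single pair nor the set of all pairs, so $w_g>0$. Let $X$ be nonzero exactly on $ac$ and $bc$. By (4), some $Z\in\partial\phi(X)$ has
$$Z_f=\sum_{h\ni f,\ X_h=0}w_h,$$
and $g$ occurs in this sum. Let $\mathrm{comp}(X)\le R\le P$. Then $f\in\mathrm{cr}(R)$. The matrix $X$ vanishes on every group contained in $\mathrm{cr}(R)$, and $g$ is not such a group because $ab$ is internal to $R$. By (6), the entry at $f$ of any element of $K_R$ is at most $Z_f-w_g$. Hence (e) fails. The last sentence of (i) follows from Theorem 1 and Proposition 2.

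(ii) The restricted minimizer exists because the objective in (1), having a unique minimizer, has compact sublevel sets. Put $Z=\widetilde\Theta^{-1}-S$. Then $\widehat\Theta\in V_P$ if and only if $Z\in\partial\phi(\widetilde\Theta)$. By restricted optimality, $Z$ agrees with some subgradient at $\widetilde\Theta$ on the diagonal and on all internal pairs. Of the conditions listed above, only those for null groups meeting $\mathrm{cr}(P)$ remain to be checked. □

Part (ii) is the familiar device of solving a restricted problem and checking optimality outside it; compare [10]. Part (i) identifies the partitions for which this solve can be replaced by a test on the off-diagonal entries of $S$.

If $\mathrm{comp}(\widehat\Theta)$ is screenable, Algorithm 1 returns it exactly. In all cases, restricting (1) to $V_{\bar P}$ lowers the cost of a factorization from $O(p^3)$ to $O(\sum_{C\in\bar P}|C|^3)$. The blocks may still be coupled through the penalty.

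### 2.4 Discussions

We first describe the penalties for which one proximal evaluation always gives the exact components.

**COROLLARY 1.** *For a finite, convex, absolute $\phi$, the following statements are equivalent.*

1. *$\mathrm{comp}(\widehat\Theta)=\mathrm{comp}(U)$ for all $S\succ0$ and $\lambda>0$.*
2. *For every $P$ and every $E$ supported on $\mathrm{cr}(P)$, the derivative $\phi'(X;E)$ is the same for all $X$ with $\mathrm{comp}(X)=P$.*

PROOF. By Theorem 1, statement 1 says that every partition is screenable. Suppose it holds, and apply (e) with $P=\mathrm{comp}(X)$, which forces $R=P$. This gives $\phi'(X;E)\le\sup_{Z\in K_P}\langle Z,E\rangle$. The definition of $K_P$ gives the reverse inequality, which proves statement 2.

Conversely, call the common derivative $\kappa_P(E)$. By convexity, $\phi(X+E)\ge\phi(X)+\kappa_P(E)$ when $\mathrm{comp}(X)=P$. By density this holds for all $X\in V_P$. A subgradient $Z$ at a matrix with components $P$ satisfies $\langle Z,E\rangle\le\kappa_P(E)$, so $Z_{\mathrm{cr}(P)}\in K_P$. Thus (e) always holds with $R=\mathrm{comp}(X)$. □

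**Tree-guided regularization:** Suppose each block of $P$ is a union of sibling nodes of the index tree, where the depth may vary between blocks. Then $P$ is screenable.

To see this, let a block $C$ consist of siblings at depth $j$. At any smaller depth, all pairs of $C$ lie in one group, so no group of that depth is bypassed in $C$. At depth $j$ or more, a group containing a pair of $C$ consists only of pairs of $C$, so it does not straddle $P$. Partitions with blocks of size at most two are also screenable, since a bypass needs three features.

**$\ell_1$ and group regularization:** A single pair never straddles a partition. For a one-layer group penalty, no group straddles a partition into unions of feature groups. Theorem 2 therefore recovers the tests of [8, 17] and [6].

**Overlapping groups:** Call a set of pairs a *multicut* if it equals $\mathrm{cr}(Q)$ for some partition $Q$. A group penalty, with arbitrary overlaps and any positive weights, satisfies the statements of Corollary 1 *if and only if every group is a single pair or a multicut*.

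For $E$ supported between the components of $X$, we have
$$\phi'(X;E)=2\sum_{g:X_g=0}w_g\|E_g\|.$$
The term of a single pair does not depend on $X$. For $g=\mathrm{cr}(Q)$, the condition $X_g=0$ means $\mathrm{comp}(X)\le Q$. This proves sufficiency.

If $g$ is not a multicut, there are $a,b,c$ with $ab\in g$ and $ac,bc\notin g$. If $g$ has a second pair $f$, then $f$ is not inside $\{a,b,c\}$. Let $X$ have support $\{ac,bc\}$ and let $Y$ have support $\{ab,ac,bc\}$. Their components agree, but their derivatives along the unit entry at $f$ differ by at least $2w_g$. This proves necessity.

Exact screening thus holds for an $\ell_1$ penalty plus Euclidean norms of the off-diagonal rows, a penalty of the kind used in [3]. It also holds if one penalizes the whole boundary $G\times G^c$ of each region $G$ in an arbitrary collection.

**Sorted $\ell_1$ regularization:** Let $p\ge4$ and $q=\binom p2$. Let $\phi(X)=\sum_i\mu_i|X|_{(i)}$, where $\mu_1\ge\dots\ge\mu_q\ge0$ and the absolute entries on pairs are sorted in decreasing order. If $X$ has $m$ nonzero pairs and $E$ lies between its components, then $\phi'(X;E)=\sum_{i\le q-m}\mu_{m+i}|E|_{(i)}$.

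Comparing a path and a triangle on three features shows that Corollary 1 requires $\mu_3=\dots=\mu_q$. This is also sufficient, because $\mathrm{comp}(X)$ determines whether $m=0$, $m=1$ or $m\ge2$.

## 3. EVALUATION ON CONSTRUCTED INSTANCES

We analyze two families of TGL instances. The first shows the gain over single-layer screening, and the second shows the cost of exactness on arbitrary partitions. No numerical experiments are reported.

### 3.1 Comparison with Single-Layer Screening

Let $p=3m$ with $m\ge2$. The nodes at depth one are $G_i=\{3i-2,3i-1,3i\}$, and those at depth two are the singletons. Give every group the weight $w=1/20$. Let $S$ be tridiagonal with unit diagonal. Set $S_{a,a+1}=3w/2$ if $a$ and $a+1$ lie in the same $G_i$, and $S_{a,a+1}=10w$ otherwise. Then $S\succ0$ by diagonal dominance.

Theorem 1 of [19] yields a single block at every layer. At depth two, the whole path survives thresholding. At depth one, no $G_i$ may be split, and each $G_i\times G_{i+1}$ has residual $8w$. At depth zero, the root may not be split.

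On the other hand, each $G_i\times G_i$ has residual $(w/\sqrt2-w)_+=0$. Algorithm 1 therefore merges only the pairs $\{3i,3i+1\}$. The true components refine this output, so they have size at most two and form a screenable partition. By Theorem 2, the output equals $\mathrm{comp}(\widehat\Theta)$.

### 3.2 Instances from Triangle Detection

**THEOREM 3.** *From a simple graph on $n\ge3$ vertices one can construct, in $O(n^2)$ time, a depth-two TGL instance with $p=3n+1$ and a feature $z$ such that:*

1. *$z$ is isolated in $\widehat\Theta$ if and only if the graph has no triangle;*
2. *$z$ is isolated in $U$ for every graph.*

*The entries of $S$ and the positive weights are rationals with $O(\log n)$ bits, and the eigenvalues of $S$ lie in $[1/2,3/2]$.*

PROOF. Let $\Gamma$ be the adjacency matrix. The features are $z$ and three copies $F_1,F_2,F_3$ of the vertex set. The nodes at depth one are $F_1\cup\{z\}$, $F_2$ and $F_3$, and those at depth two are the singletons. Put
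$$\varepsilon=\frac1{4n},\qquad\eta=\frac{\varepsilon^2}{48n},\qquad g^*=(F_1\cup\{z\})\times F_2.$$
Fix $b_0\in F_2$. Let $S$ have unit diagonal, with
$$S_{F_1F_3}=S_{F_3F_2}=\varepsilon\Gamma,\qquad S_{zb_0}=\varepsilon^2/8,$$
and zeros on all other pairs. Its off-diagonal row sums are at most $1/2$, which gives the eigenvalue bound.

The group $g^*$ has weight $\varepsilon^2/4$. A leaf $ab\in F_1\times F_2$ has weight $\varepsilon^2/4$ if $\Gamma_{ab}=1$, and weight $1$ otherwise. All other groups have weight $\eta$. Let $T$ consist of $g^*$ and all pairs containing $z$.

*An estimate.* Let $\Theta\succ0$ vanish on $T$, and put $W=\Theta^{-1}$. Suppose $W-S$ agrees with a subgradient at $\Theta$ on the diagonal and outside $T$. We claim that

$$|W_{ab}-\varepsilon^2(\Gamma^2)_{ab}|\le\varepsilon^2/8\qquad(a\in F_1,\ b\in F_2).\tag{9}$$

The Schur complement of $W_{F_3F_3}$ in $W$ is the inverse of the submatrix of $\Theta$ on $F_1\cup F_2\cup\{z\}$. That submatrix is block diagonal with blocks $F_1,F_2,\{z\}$. Hence
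$$W_{ab}=u^TW_{F_3F_3}^{-1}v,\qquad u=W_{F_3a},\quad v=W_{F_3b}.$$
Each pair outside $T$ lies in three groups of weight $\eta$, so $W$ and $S$ differ there by at most $3\eta$. They also have the same diagonal.

Put $\delta=3n\eta=\varepsilon^2/16$. The vectors $u$ and $v$ are within Euclidean distance $\delta$ of the corresponding columns of $\varepsilon\Gamma$. Those columns have norm at most $1/4$, so $\|u\|,\|v\|\le1/2$. In operator norm, $\|W_{F_3F_3}-I\|\le\delta$, and therefore $\|W_{F_3F_3}^{-1}-I\|\le2\delta$. The error in (9) is thus at most $\delta/2+\delta/2+\delta/4\le\varepsilon^2/8$.

*No triangle.* Let $\Theta$ minimize (1) among matrices vanishing on $T$, and put $W=\Theta^{-1}$. By restricted optimality, $W-S$ agrees on the diagonal and outside $T$ with a subgradient $\sum_gZ^g$, so (9) applies.

If $\Gamma_{ab}=1$, then $(\Gamma^2)_{ab}=0$ and $|W_{ab}|\le\varepsilon^2/8$. Otherwise $|W_{ab}|<1$, since $W\succ0$ has unit diagonal. All leaves in $F_1\times F_2$ therefore have zero residual for $W-S$. Among the pairs containing $z$, the matrix $W-S$ is nonzero only on $zb_0$, where it equals $-\varepsilon^2/8$. Thus $r_{g^*}(W-S)=0$.

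Set the entries on $T$ of every $Z^g$ to zero. This preserves (4), because $\Theta$ vanishes on $T$. Then use (5) to choose the terms $Z^h$ with $h\subseteq g^*$ so that they sum to $(W-S)_{g^*}$. The resulting subgradient is $W-S$. Hence $\Theta=\widehat\Theta$, and $z$ is isolated.

*A triangle.* Suppose $z$ is nevertheless isolated, and put $W=\widehat\Theta^{-1}$. The subgradient $W-S$ equals $-\varepsilon^2/8$ on $zb_0$. If $\widehat\Theta_{g^*}\ne0$, then the terms of $g^*$ and of the root in (4) vanish on $zb_0$. Only the leaf contributes, and its weight $\eta$ is too small. So $\widehat\Theta$ vanishes on $T$, and (9) applies.

For $a\in F_1$ and $b\in F_2$ corresponding to an edge of a triangle, (9) gives $W_{ab}\ge7\varepsilon^2/8$. But $S_{ab}=0$, so (4) gives $W_{ab}\le\varepsilon^2/4+\varepsilon^2/4+\eta<7\varepsilon^2/8$, a contradiction.

Finally, $r_{g^*}(S)=0$, and $S$ vanishes on $T\setminus g^*$. The recursion for $U$ in Section 2.1 gives $U_T=0$. □

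Consequently, an $O(p^\gamma)$ algorithm with $\gamma\ge2$ that decides $\widehat\Theta\in V_P$ for all depth-two instances and all partitions would detect triangles in $O(n^\gamma)$ time. The fastest methods we know for dense graphs use matrix multiplication [4, 12] and do not achieve $O(n^2)$. This barrier is conditional, and it concerns instances whose weights may vary within a layer.

## 4. RELATED WORK

Exact block screening began with the $\ell_1$ penalty [8, 17]. Block tests followed for multi-attribute data [6] and for several jointly estimated graphs [1, 18], recently including a clustered penalty [15]. In these models the penalty splits into terms inside the blocks and terms between them. For node-based and hub penalties, Mohan et al. [9] and Tan et al. [11] give necessary conditions and sufficient conditions that do not coincide in general.

The closest work is that of Yang et al. [19], to whom we owe the TGL model, the link between screening and the proximal operator, and the question studied here. Our residuals come from the tree proximal algorithms of Liu and Ye [7] and Jenatton et al. [5]. Wang and Ye [16] use the corresponding hierarchical projection for screening in regression.

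Vu [13] explains exact thresholding through invariance under sign changes of the variables, and gives sufficient conditions for reducing whole families of estimators. The safety statement in Proposition 1 is an instance of that idea. In [14], Vu shows that the penalized least-squares solution is a sufficient reduction for losses invariant under suitable reflection groups. The log-determinant is not invariant under sign changes of single entries, and Theorem 3 shows that the proximal point can have the wrong blocks.

To our knowledge, the converse in Theorem 1 is new: validity of the proximal test for the Gaussian likelihood alone forces condition (e) on the penalty. We are likewise unaware of earlier versions of the resulting classifications or of the reduction in Theorem 3.

## 5. CONCLUSION AND FUTURE WORK

For finite convex penalties of the absolute off-diagonal entries, we characterized the partitions on which the proximal test is exact. They are precisely the partitions that admit any exact test ignoring the sample variances. For tree penalties, the only obstruction is a group that straddles the partition and is bypassed inside a block. In its absence, an $O(p^2)$ rule is necessary and sufficient for a block diagonal solution. An equally fast exact rule for all partitions would give quadratic-time triangle detection.

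The proof of Theorem 1 changes the signs of single entries, so it does not cover fused or nuclear-norm penalties. It would also be useful to know how much finer a safe quadratic-time rule can be when it uses the variances.
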